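# DIRECT SAMPLING FROM A POWER OF AN UNKNOWN SMOOTH DENSITY

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A sample of size $n$ is given from an unknown density $f$ on the $d$-dimensional torus, bounded away from zero and lying in a known Hölder ball of order $s$. It is to be turned into a sample of size $N$ from the density proportional to $f^{p+1}$, on which Grenander's direct estimates of the mode are based. For fixed $p>0$ and all $N$ up to a constant fraction of $n$, the minimax error in total variation is determined up to constant factors. Its order depends on $p$ only through the least integer $k\ge p$, and it is attained by selecting among the observations. If $s\ge d/4$, drawing independently from an estimated distribution yields fewer observations by a power of $n$. If $s\ge d/2$, the order of the attainable sample size is also determined uniformly in $p$.

**1. Introduction.** The usual way to the mode $M$ of a density $f$ leads through an estimate of $f$. Grenander [8] proposed a direct way. He gave the order statistics the weights $(x_{\nu+k}-x_\nu)^{-p}$, so that the weighted sample imitates a sample from

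$$f_q=f^q\Big/\int f^q,\qquad q=p+1,$$

a density which gathers at $M$ as $p$ grows. Under regularity conditions he showed that the weighted mean is inconsistent if $k=1<p$, and that it converges to the mean of $f_q$ if $1<p<k$. He left optimality aside. Hall [9] carried the asymptotic theory further, and minimax rates for $M$ itself have been found by other methods; see [2].

We shall study the step on which the direct method rests, the passage from $f$ to $f_q$. How closely can a sample from $f_q$ be imitated, and how large a sample? How large may $p$ be? Is anything lost by estimating the density first?

Let the sample space be the torus $R^d/Z^d$. Fix $s>0$ and $L>1$, let $\ell$ be the greatest integer less than $s$, and put

$$\|f\|_s=\max_{|\alpha|\le\ell}\sup|D^\alpha f|+\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|D^\alpha f(x)-D^\alpha f(y)|}{|x-y|^{s-\ell}}.$$

Throughout, $f$ belongs to the class $\mathcal F$ of densities with $f\ge1/L$ and $\|f\|_s\le L$. A *procedure* transforms independent observations $X_1,\dots,X_n$ from $f$, with randomization, into points $Y_1,\dots,Y_N$. Its *error* is the supremum over $\mathcal F$ of the total variation distance between the joint law of the $Y_j$ and that of $N$ independent observations from $f_q$. Let $\delta(n,N)$ be the infimum of the error over all procedures. This is the deficiency of Le Cam [11].

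Write $k=\lceil p\rceil$ and

$$\kappa=\begin{cases}s/d,&s\le2,\\[2pt] \dfrac{2(s+d)}{d(d+2)},&s>2,\end{cases}\qquad\qquad \epsilon(n,N)=n^{-s/d}(N/n)^{\kappa/k}.$$

Our main result (Theorems 1 and 3) is that for every fixed $p>0$

$$\delta(n,N)\asymp\min\{1,\ N^{1/2}\epsilon(n,N)\},\qquad 1\le N\le cn. \tag{1}$$

For example, let $d=1$ and $s=2$. Then $f$ can be estimated only at the rate $n^{-2/5}$. Yet one observation from $f_q$ can be produced with error of exact order $n^{-4}$ if $0<p\le1$, and $n^{-3}$ if $1<p\le2$. The integer $k$ enters the lower bound through clusters of $k+1$ observations, which on the circle are short $k$th spacings. Thus the link between $p$ and $k$, which Grenander met as a moment condition for one estimate, returns as a restriction on all procedures.

By (1), a sample of size proportional to $n$ can be had when $s\ge d/2$. Independent drawing from an estimate, however chosen, gives at most order $n^{4s/(4s+d)}$ observations when $s\ge d/4$ (Theorem 2).

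For the mode one wants $p$ to grow with $n$. For $s\ge d/2$ we show that the attainable sample size is of order

$$N_*=nq^{-2}\max\{q^{-1/\min(s,2)},\ n^{-1/(2s+d)}\}^d \tag{2}$$

uniformly in $p$ (Theorem 4). The supply runs out when $p$ reaches the order $n^{s/(2s+d)}$.

The closest earlier result for densities appears to be that of Bayramoglu [4], who obtains $f_2$ as the limiting density of the midpoint of the smallest spacing, without a rate. Powers of a discrete distribution can be sampled by waiting for ties [14], and the optimal cost for integer powers is found in [5]. Integer orders also play a special role in the estimation of Rényi entropy [1]. That producing observations can be easier than estimating their law is known from sample amplification [3]. For $d=1$ the threshold $s=1/2$ is familiar from Nussbaum's equivalence theorem [13]. We know of no earlier determination of the order of $\delta(n,N)$.

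Our procedures depend on $s$ and $L$ and use a preliminary estimate of $f$ as a point of expansion. They are not closed formulas, and we claim no new rate for $M$ itself.

Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $s,d,L$ and, except in Section 4, on $p$. We put $t=q-k\in(0,1]$ and $B(r)=[-r/2,r/2]^d$. Since $L>1$, the density $e^u/\int e^u$ belongs to $\mathcal F$ whenever $\|u\|_s\le c$.

**2. Two lower bounds.** Let $N\le n$ and consider any procedure, with error $\delta'$. We give $f$ a prior distribution and integrate by parts, as in the van Trees inequality [6]. We do this once for the output of the procedure and once for a true sample from $f_q$.

Let $0<h\le r$, with $1/r$ an integer, and cut the torus into cubic cells of side $r$. In each cell use the coordinate $z=(x-\text{centre})/r\in B(1)$. Fix a smooth function $0\le\chi\le1$, even in each variable, supported in the interior of $B(1)$, and equal to 1 on the *core* $B(1/2)$. Give the cells $Q$ independent parameters $\theta_Q$, uniform in the unit ball of $R^{d+2}$. Let $f_\theta$ be proportional to $e^u$, where

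$$u=a\chi(z)\,\theta_Q\cdot(1,z,|z|^2)\quad\text{on }Q .$$

There is a constant $c_0$ such that, for $0<a\le c_0r^s$, we have $f_\theta\in\mathcal F$ and both $f_\theta$ and $(f_\theta)_q$ lie between $1/2$ and $2$. Under $P_0$ let $Y=(Y_1,\dots,Y_N)$ be the output of the procedure applied to a sample $X$ from $f_\theta$. Under $P_1$ let $Y$ be a true sample from $(f_\theta)_q$. The two laws of $(\theta,Y)$ differ by at most $\delta'$.

Let $J$ consist of those $j$ for which $Y_j$ lies in the core of its cell and no other $Y_i$ lies in that cell. For $j\in J$ let $z_j$ be the coordinate of $Y_j$ and $\theta_j$ the parameter of its cell. Put

$$v_j=(h^2/r^2-|z_j|^2,\ 2z_j,\ -1),\qquad \tau_j=1-|\theta_j|^2,\qquad S=N^{-1/2}\sum_J\theta_j\cdot v_j .$$

Let $\Psi_j(x)=\chi(z)(1-|x-Y_j|^2/h^2)$ on the cell of $Y_j$, and $\Psi_j=0$ elsewhere. Then $|v_j|\le C$, and the derivative of $u$ with respect to $\theta_j$ along $v_j$ is $a(h/r)^2\Psi_j$.

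Given $\theta$, the observed variables have a density $\mathcal L_\theta$ with respect to a measure free of $\theta$. This density is $\prod f_\theta(X_i)$ for $(X,Y)$ under $P_0$, and $\prod(f_\theta)_q(Y_j)$ for $Y$ under $P_1$. As a function of $\theta_j$, the vector field $\tau_j\varphi(S)\mathcal L_\theta v_j$ vanishes on the unit sphere, so its divergence has integral zero. Summing over $j$, we get for smooth $\varphi$ and either law

$$E\Big[2S\varphi(S)-\varphi'(S)N^{-1}\sum_J\tau_j|v_j|^2\Big]=\mu\,E\Big[\varphi(S)N^{-1}\sum_J\tau_jR_j\Big]. \tag{3}$$

Here $\mu=N^{1/2}ah^2/r^2$ and

$$R_j=\sum_i\Psi_j(X_i)-n\int\Psi_jf_\theta\ \ \text{ under }P_0,\qquad R_j=q\Big(1-N\int\Psi_j(f_\theta)_q\Big)\ \ \text{ under }P_1 .$$

Put $b=2(d+1)nr^{d+2}/h^2$, so that $2n\int|\Psi_j|\le b$. Under $P_1$ we have $|R_j-q|\le qb$. Under $P_0$, let $m_j$ count the $X_i$ that lie in the cell of $Y_j$ and within $h$ of $Y_j$. Then

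$$R_j\le m_j+b\le k+\binom{m_j}{k+1}+b .$$

The cells are distinct, so the binomial coefficients add up to at most $V$, the number of sets of $k+1$ observations with diameter at most $2h$. We have $E_0V\le Cn^{k+1}h^{kd}$.

Suppose that $b\le1$ and $\mu\le1$, and write $\bar\tau=N^{-1}\sum_J\tau_j\le1$. Under $P_1$, given $\theta$ and $Y_j$, the cell of $Y_j$ contains another $Y_i$ with probability at most $2Nr^d\le1/2$. Hence $E_1\bar\tau\ge2^{-d-2}E(1-|\theta_Q|^2)\ge c$. With $\varphi(S)=S$, (3) gives $2E_1S^2\le C+2qE_1|S|$, and so $E_1S^2\le C$. By Schwarz's inequality, $W=\bar\tau/(1+S^2)$ satisfies

$$E_1W\ge(E_1\bar\tau)^2/E_1(1+S^2)\ge w_0,$$

where $w_0>0$ does not depend on $h,r,a$.

Now take $\varphi(S)=1/(1+S^2)$. The right side of (3) is at least $\mu q(E_1W-b)$ under $P_1$, and at most $\mu(kE_1W+k\delta'+b+E_0V/N)$ under $P_0$. The integrand on the left is a function of $(\theta,Y)$ bounded by $C$. Subtracting,

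$$C\delta'\ge\mu\,[\,tw_0-(q+1)b-E_0V/N\,]. \tag{4}$$

Set $r_1=(c_1h^2/n)^{1/(d+2)}$, with $c_1$ so small that $(q+1)b\le tw_0/4$ for $r\le r_1$. Then set $h=c_2n^{-1/d}(N/n)^{1/(kd)}$, with $c_2$ so small that $E_0V/N\le tw_0/4$ and $2h\le r_1\le1$. Take $r\in[h,2h]$ if $s\le2$, and $r\in[r_1/2,r_1]$ if $s>2$. In both cases $h^2r^{s-2}\asymp\epsilon(n,N)$. Finally take the largest $a$ for which $a\le c_0r^s$ and $\mu\le1$. Then (4) yields

THEOREM 1. *For fixed $p>0$, $s>0$ and all $1\le N\le n$,*

$$\delta(n,N)\ge c\min\{1,\ N^{1/2}\epsilon(n,N)\}.$$

Call a procedure *indirect* if it first forms a probability distribution $G$ from the sample, possibly with randomization, and then draws the $Y_j$ independently from $G$. Such procedures meet a second obstacle. If $G$ follows the fine detail of $f_q$, it must also carry noise, and this noise can be detected.

Let $s\ge d/4$. Use cells with $1/r=\lfloor n^{2/(4s+d)}\rfloor$, so that their number $m$ is at most $n$. Let $f$ be proportional to $e^u$, where now $u=a\omega_Q\psi(z)$ on $Q$, with $\psi(z)=z_1\chi(z)$, $a=cr^s$, and independent fair signs $\omega_Q$. Note that $na^2\asymp m^{1/2}$.

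Halve each cell according to the sign of $z_1$. Let $\gamma_Q$ be the $G$-mass of the positive half of $Q$ less that of the negative half. Let $g$ be the histogram density of $G$ on the $2m$ halves, and put $D^2=\int(g-1)^2\ge m|\gamma|^2$. If $G$ has density $f_q$, then $\omega\cdot\gamma\ge c_3a$ and $D\le Ca$.

By symmetry $\int e^u$ does not depend on $\omega$. Given the sample, the signs are therefore independent, with means $\tanh(a\sum\psi)$, the sum running over the observations in $Q$. The expected sum of squares of these means is at most $Cma^2(n/m+n^2a^2/m^2)\le Cna^2$. Hence, for $G$ formed from the sample,

$$E[(\omega\cdot\gamma)^2/|\gamma|^2]\le1+Cna^2\le C'na^2 ,$$

where $0/0=0$. With probability at least $0.9$ we thus have $\omega\cdot\gamma\le Ca(n/m)^{1/2}D$, and consequently

$$\omega\cdot\gamma\le c_3a/2\qquad\text{or}\qquad D^2\ge D_0^2=c_4m/n, \tag{5}$$

where $c_4\le1$.

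Given $\omega$ and $G$, the empirical version $T_1$ of $\omega\cdot\gamma$, computed from $Y$, is unbiased and has variance at most $1/N$. Let $T_2+1$ be $2m$ times the proportion of pairs $Y_i,Y_j$ that fall in the same half cell. This is the usual coincidence statistic, and $ET_2=D^2$. Since $g\le1+(2m)^{1/2}D$, the variance formula for $U$-statistics gives

$$\operatorname{Var}T_2\le C[\,N^{-1}D^2(1+m^{1/2}D)+N^{-2}m(1+D^2)\,].$$

If $N\ge An/m^{1/2}$ with $A\ge2$, the two variances are at most $Ca^2/A$ and $C\max(D,D_0)^4/A$. Also $a^2/D_0^2\to0$ as $n\to\infty$.

Take $A$ and $n$ large, and consider the event $\{T_1>3c_3a/4,\ T_2<D_0^2/2\}$. By Chebyshev's inequality it has probability at least $0.9$ for a true sample from $f_q$. By (5) it has probability at most $0.2$ for the procedure. We conclude:

THEOREM 2. *Let $p>0$ be fixed and $s\ge d/4$. If $n\ge C$ and $N\ge Cn^{4s/(4s+d)}$, every indirect procedure has error greater than $1/2$.*

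**3. A direct selection.** To attain the bound of Theorem 1 we shall keep an observation $y$ with a probability very nearly proportional to $f(y)^p$, deciding by means of other observations close to $y$.

We work with Poisson processes. Except on an event of probability at most $e^{-cn}$, the sample supplies a Poisson process of intensity $nf/2$. By random marking, this can be split into independent Poisson processes of intensities $w_if$, for any known functions $w_i\ge0$ with $\sum w_i\le n/2$.

Suppose that the points $y$ of a process are kept, conditionally independently, with probabilities $\pi_y$ instead of $\pi_y^*$. By Pinsker's inequality and the additivity of Kullback information, the squared total variation distance between the two results is at most

$$E\sum_y\frac{(\pi_y-\pi_y^*)^2}{\pi_y^*(1-\pi_y^*)}. \tag{6}$$

To make the decisions independent, each must have its own observations. Given $\Lambda\ge1$, let $H$ be the smallest integral power of 2 with $6\cdot3^d\Lambda H^{-d}\le n$, and suppose $H\le1/4$. Give each dyadic cube of side $\eta\in[H,1/4]$ a *store*: an independent Poisson process of intensity $\Lambda\eta^{-d}f$ on the concentric cube of side $3\eta$. Together the stores use an intensity of at most $nf/3$.

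Let a Poisson process of *candidates*, with intensity $\nu$, be independent of the stores. In random order, each candidate $y$ takes the smallest of these cubes that contains it and is still free. Call its side $\eta_y$. If none is free, put $\eta_y=1/2$ and discard $y$. This is parking on a tree; compare [7]. In the coordinate $z=(x-y)/\eta_y$, a candidate with a store sees on $B(1)$ a Poisson process of intensity $\Lambda f(y+\eta_yz)$.

Let $n_Q$ be the number of candidates that try the cube $Q$. Above the lowest level, $n_Q$ is the sum of the independent variables $(n_{Q'}-1)^+$ over the $2^d$ children $Q'$ of $Q$. For $b>0$ put $x=2^{b+d+1}$, and let $u_j$ be the maximum of $Ex^{n_Q}-1$ over cubes of side $2^jH$. If $\nu\le H^{-d}/(2x)$, then $u_0\le1$. Since $x^{(i-1)^+}-1\le(x^i-1)/x$ for integers $i\ge0$, induction gives

$$u_{j+1}\le\exp(2^du_j/x)-1\le2^{-b}u_j .$$

A cube of side $2^jH$ is therefore taken with probability at most $2^{-bj}$. A candidate added at $y$ can receive $\eta_y=2^jH$, $j\ge1$, only if the cube of side $2^{j-1}H$ containing $y$ would be taken without it. Mecke's formula for sums over a Poisson process now gives

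LEMMA 1. *If $H\le1/4$ and $\nu\le2^{-b-d-2}H^{-d}$, then for every $\Phi\ge0$*

$$E\sum_y\Phi(y,\eta_y)\le\sum_{j\ge0,\ 2^jH\le1/2}2^{b(1-j)}\int\Phi(y,2^jH)\,\nu(y)\,dy .$$

We also need a local form of the Bernoulli factories of [10] and [12], with a bounded number of tosses. Suppose that $D$ independent coins have success probabilities $w=(w_1,\dots,w_D)$ in a fixed ball about a point $w^0\in(0,1)^D$. Let $G$ be a function on this ball such that

$$b\le G(w^0)\le1-b,\qquad\text{and all derivatives of order at most }m\text{ are bounded by }A. \tag{7}$$

Let $Q$ be the Taylor polynomial of $G-G(w^0)$ at $w^0$, of degree less than $m$. It lies in a bounded set of polynomials, and $|Q|\le b/2$ on a smaller fixed ball. Take a smooth $0\le\chi_0\le1$, supported in this smaller ball and equal to 1 near $w^0$.

Let $\bar w$ be the vector of relative frequencies in $R$ tosses of each coin. For a polynomial $P$, the expectation $E_w(\chi_0P)(\bar w)$ is the Bernstein polynomial of $\chi_0P$, which converges to $\chi_0P$ with all derivatives as $R\to\infty$. Let $\mathcal A_RP$ be its Taylor polynomial at $w^0$, of degree less than $m$. On the finite-dimensional space of such polynomials, $\mathcal A_R$ tends to the identity. So for a large fixed $R$, the polynomial $P=\mathcal A_R^{-1}Q$ satisfies $|\chi_0P|\le b$.

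Declare success with probability $G(w^0)+(\chi_0P)(\bar w)$. The resulting success probability is a polynomial in $w$ with bounded derivatives, and it has the same Taylor polynomial as $G$. This establishes

LEMMA 2. *There are $R$ and $C$, depending only on the ball and on $b>0$, $m$, $A$, with the following property. For every $G$ satisfying (7), $R$ tosses of each coin yield a coin whose success probability is within $C|w-w^0|^m$ of $G(w)$ throughout the ball.*

We turn to the decision about a single candidate. Let $0<\eta\le1$, and let $\gamma>0$ be a constant. Suppose that a function $g$ on $B(1)$ satisfies

$$0\le g\le L^2,\qquad|g-1|\le C\eta^\gamma,\qquad|g(z)-T(z)|\le C\eta^s|z|^s \tag{8}$$

for a polynomial $T$ of degree at most $\ell$. From a bounded number of independent Poisson processes of intensity $g$, we want a coin with success probability close to $\lambda^kg(0)^p/5$, where $\lambda$ is small.

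Three windows will be used, of sides

$$h=\lambda^{1/d},\qquad\rho=K\lambda^{2/(d(d+2))},\qquad1,$$

where $K\ge1$ is a constant to be chosen. The smallest window measures $g$ near 0. The middle one corrects for curvature. The largest supplies the coefficients of a linearization.

Cut each of $B(\rho)$ and $B(1)$ into $D=(\ell+1)^d$ equal cubes, and put $\beta=\rho^d/D$. For a process of intensity $g$, denote the probability of containing a point by

- $\lambda\,\xi(g)$ for $B(h)$;
- $\beta\,\zeta_i(g)$ for the $i$th part of $B(\rho)$;
- $w_i(g)$ for the $i$th part of $B(1)$.

With $\phi_v(a)=(1-e^{-va})/v$, the quantities $\xi$ and $\zeta_i$ are $\phi_\lambda$ and $\phi_\beta$ of the corresponding averages of $g$. We use the same formulas for polynomials.

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ in each variable. A member $P$ of $\mathcal P$ is determined by its averages $a_i$ over the parts of $B(\rho)$. Indeed, in one variable $\ell+1$ vanishing averages force $\ell+1$ zeros, and the general case follows by tensor products. By scaling, $P(0)=\sum\omega_ia_i$ with fixed weights of sum 1. Since $B(h)$ is centred at 0, the average of $P$ over it is $\sum\omega_i'a_i$, with $\omega_i'-\omega_i=O(h^2/\rho^2)$. Therefore

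$$P(0)^p=\xi(P)^p\,\Gamma(\zeta(P)),\qquad\text{where}\quad\Gamma(\zeta)=\left[\frac{\sum\omega_i\phi_\beta^{-1}(\zeta_i)}{\phi_\lambda\big(\sum\omega_i'\phi_\beta^{-1}(\zeta_i)\big)}\right]^p . \tag{9}$$

Fix an integer $m\ge2s/\gamma$. Once $\lambda$, $\beta$ and $h/\rho$ are small, $\Gamma$ is defined on a fixed ball $U$ about $(1,\dots,1)$. There $\Gamma-1$ and its derivatives up to order $m+1$ are $O(\lambda+h^2/\rho^2)$, with constants free of $K$. Moreover $\lambda+h^2/\rho^2\le2DK^{-d}\beta$. We may thus fix $K$ large, and then $\lambda_0$ small, so that for $\lambda\le\lambda_0$ we have $\rho\le1$ and

$$|\Gamma-1|\le1/4,\qquad\sum_i|\partial_i\Gamma|\le\beta/4\quad\text{on }U. \tag{10}$$

Suppose for the moment that $\eta$ is below a small constant, and write $\xi=\xi(g)$, $\zeta=\zeta(g)$. These differ from $\xi(T)$ and $\zeta(T)$ by $O(\eta^sh^s)$ and $O(\eta^s\rho^s)$. Since $h^s+\beta\rho^s=O(\lambda^\kappa)$, (9) and (10) give

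$$g(0)^p=\xi^p\,\Gamma(\zeta)+O(\eta^s\lambda^\kappa). \tag{11}$$

Let $P^*\in\mathcal P$ have the same averages as $g$ over the parts of $B(1)$. Then $P^*-T=O(\eta^s)$ on $B(1)$. So $\xi_*=\xi(P^*)$ and $\zeta_*=\zeta(P^*)$ differ from $\xi$ and $\zeta$ by $O(\eta^s)$. They are known functions of $w=w(g)$. On a small fixed ball about $w^0=w(1)$ their derivatives are bounded uniformly in $\lambda$, and $1/2\le\xi_*\le2$, $\zeta_*\in U$.

Let $I_1,\dots,I_k$ indicate whether $B(h)$ contains a point, in $k$ independent processes. Let $\mathbf J$ be the vector of such indicators for the parts of $B(\rho)$, in one more process. Let $I_0$ be an artificial coin with success probability $\lambda$. Given these indicators, consider

$$G(w)=\tfrac15\big[(1-t)I_0\,\xi_*^{\,t}+tI_k\,\xi_*^{\,t-1}\big]\big[\Gamma(\zeta_*)+\nabla\Gamma(\zeta_*)\cdot(\mathbf J/\beta-\zeta_*)\big].$$

The first bracket either vanishes identically or lies in $[c,2]$. The second lies in $[1/2,3/2]$ by (10), and its derivatives are bounded because those of $\Gamma$ are $O(\beta)$. Thus $G$ is either zero or satisfies (7) with fixed constants.

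Declare failure if $G$ is zero or if one of $I_1,\dots,I_{k-1}$ is zero. Otherwise toss the coin of Lemma 2, using further independent processes. This last step is reached with probability $O(\lambda^k)$, and $|w-w^0|^m=O(\eta^{2s})$. Up to $O(\lambda^k\eta^{2s})$, the success probability is therefore

$$\tfrac15\lambda^k\xi^{k-1}\big[(1-t)\xi_*^{\,t}+t\xi_*^{\,t-1}\xi\big]\big[\Gamma(\zeta_*)+\nabla\Gamma(\zeta_*)\cdot(\zeta-\zeta_*)\big].$$

The two brackets are the tangent approximations to $\xi^t$ and $\Gamma(\zeta)$, and each is in error by $O(\eta^{2s})$. Since $k-1+t=p$, (11) gives the following statement for small $\eta$. For the remaining $\eta$ it holds because the success probability is always $O(\lambda^k)$.

LEMMA 3. *There are constants $R$ and $\lambda_0$ such that, for $0<\lambda\le\lambda_0$, one rule applied to $R$ independent Poisson processes of any intensity $g$ satisfying (8) yields a coin with success probability*

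$$\tfrac15\lambda^k\big[g(0)^p+O(\eta^s\lambda^\kappa+\eta^{2s})\big].$$

Now suppose that a Poisson process of intensity $nf$ is given, and let $1\le\mu\le cn$. Split the process into three equal parts.

From the first part form a histogram $\hat f$ with $\lceil n^{1/(2d)}\rceil^d$ cubic cells, truncated to $[1/L,L]$. Put $\gamma=\min(s/2,1/8)$. By the Poisson tail bound, $\sup|\hat f-f|\le Cn^{-\gamma/d}$ except with probability $C\exp(-cn^{1/4})$. Condition on such an $\hat f$.

From the second part form the stores, with $\Lambda=RL$, so that $H\asymp n^{-1/d}$. From the third take candidates of intensity $\alpha nf$, where the constant $\alpha$ is so small that Lemma 1 applies with $b=4s+1$.

The store of a candidate $y$ supplies $R$ processes of intensity $g(z)=f(y+\eta_yz)/\hat f(y)$, and this function satisfies (8) with $\eta=\eta_y$. Keep $y$ if the coin of Lemma 3 and an artificial coin of probability $(\hat f(y)/L)^p$ both succeed. We compare this with

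$$\pi_y^*=\frac{\lambda^kf(y)^p}{5L^p},\qquad\text{where }\lambda\text{ is given by}\quad\frac{\alpha n\lambda^k}{5L^p}=\mu .$$

Selection by $\pi_y^*$ would leave a Poisson process of intensity exactly $\mu f^q$. Since $\lambda\ge1/n$ and $\kappa\le s/d$, we have $H^s\le C\lambda^\kappa$. Lemma 3 therefore gives

$$|\pi_y-\pi_y^*|\le C\lambda^k(\eta_y/H)^{2s}\epsilon(n,\mu).$$

This holds also for discarded candidates, for which $\eta_y=1/2$. By Lemma 1, the quantity (6) is at most $Cn\lambda^k\epsilon(n,\mu)^2\le C\mu\,\epsilon(n,\mu)^2$. Exponentially small probabilities may be absorbed, since $\epsilon(n,\mu)\ge n^{-2s/d}$. Thus the selected points are within

$$C\mu^{1/2}\epsilon(n,\mu) \tag{12}$$

in total variation of a Poisson process of intensity $\mu f^q$.

It remains to secure exactly $N$ points. Split the process of intensity $nf/2$ into independent rounds $i=1,\dots,i_0$, where $i_0=\lfloor c(n/N)^{1/3}\rfloor$. Round $i$ has intensity $nf/(4i^2)$ and uses $\mu=2iN$. Choose $N$ points at random, without replacement, from the first round that yields at least $N$. If there is none, return $X_1,\dots,X_N$.

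By (12), round $i$ is within $Ci^CN^{1/2}\epsilon(n,N)$ of an ideal round. Since $\int f^q\ge1$, the ideal round falls short with probability at most $e^{-iN/4}$. Otherwise it gives a true sample from $f_q$.

Replace the rounds by ideal ones, one at a time from the first. The $i$th replacement matters only if the earlier ideal rounds all fall short. The total error is therefore at most

$$CN^{1/2}\epsilon(n,N)\sum_i i^Ce^{-(i-1)/4}+e^{-i_0N/4}+e^{-cn}.$$

When $N/n$ is below a small constant, $i_0N\ge cn^{1/3}$, and the last two terms are negligible. Together with Theorem 1, this proves our main result.

THEOREM 3. *For fixed $p>0$, $s>0$ and all $1\le N\le cn$,*

$$\delta(n,N)\asymp\min\{1,\ N^{1/2}n^{-s/d}(N/n)^{\kappa/\lceil p\rceil}\}.$$

*This order is attained by a procedure that returns $N$ of the original observations.*

At a sufficiently small fixed error, selection thus yields order $n$ observations if $s\ge d/2$. If $s<d/2$, the largest attainable $N$ has order

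$$n^{(2ks/d+2\kappa)/(k+2\kappa)} .$$

This exponent exceeds $2s/d$, which is at least $4s/(4s+d)$ when $s\ge d/4$. In the whole range of Theorem 2, indirect procedures therefore lose a power of $n$.

**4. A modified selection for large exponents.** From now on $s\ge d/2$, and constants do not depend on $p$. For large $p$ the factor $(\hat f/L)^p$ wastes nearly all candidates. We shall instead place the candidates near the peak from the start.

Write

$$s'=\min(s,2),\qquad r=\max\{q^{-1/s'},\ n^{-1/(2s+d)}\},\qquad\sigma=n^{-s/(2s+d)},\qquad\tau=q\sigma,$$

so that $N_*=nr^d/q^2\le n$. We aim at an error $C(N/N_*)^{1/4}$, and may assume that $N/N_*$ is below a small constant. If $r=n^{-1/(2s+d)}$, then $N_*=\tau^{-2}$. Otherwise $N_*\le nq^{-2-d/s}=\tau^{-2-d/s}$. In both cases

$$\tau\le1,\qquad\tau^4\le1/N_* .$$

Let $K$ be a bounded kernel on $B(1)$ with $\int KP=P(0)$ for polynomials of degree at most $\ell$. From a Poisson process of intensity $nf/6$ form the kernel estimate with bandwidth $n^{-1/(2s+d)}$. Its bias is $O(\sigma)$. Its centred value at $x$, divided by $\sigma$, has logarithmic moment generating function

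$$A\mapsto\int\big(e^{6A\sigma K_x}-1-6A\sigma K_x\big)\,nf/6 ,$$

where $K_x$ is the shifted and dilated kernel. This is bounded for each fixed real $A$, since the support of $K_x$ has volume at most $1/(n\sigma^2)$.

Truncate the estimate to $[1/L,L]$, call it $\hat f$, and put $\Delta=q|\hat f-f|$. Then $\Delta(x)/\tau$ has bounded exponential moments of every order. As $q|\log(\hat f/f)|\le L\Delta$, we obtain for every $j$ and $x$

$$E\Delta(x)^j+E\big|(\hat f/f)^q(x)-1\big|^j\le C_j\tau^j. \tag{13}$$

If $r=n^{-1/(2s+d)}$, draw the $Y_j$ independently from $\hat f_q$. The squared Hellinger distance between $\hat f_q$ and $f_q$ is at most $4\int f_q\,[(\hat f/f)^{q/2}-1]^2$. By (13) its mean is $O(\tau^2)$, so the error is at most $C(N/N_*)^{1/2}$.

Suppose now that $r=q^{-1/s'}$. If $M$ is a point of maximum, then $f(x)\ge f(M)-C|x-M|^{s'}$. Hence $f^q\ge f(M)^q/2$ within distance $cr$ of $M$, and so $f_q\le C_1r^{-d}$.

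Put $Z=\int f^q$ and $\hat Z=\int\hat f^q$. By (13) and Jensen's inequality, the event $\mathcal E=\{1/2\le\hat Z/Z\le2\}$ fails with probability $O(\tau^4)$. Let $\mu=4(NN_*)^{1/2}$, and generate artificial candidates with intensity

$$\nu=2\mu\min(\hat f_q,\ 4C_1r^{-d}).$$

Call $y$ *good* if $L\Delta(y)\le1/4$. Put $\pi_y^*=\frac12(f/\hat f)^q(y)$ at good points, and $\pi_y^*=\frac12$ elsewhere. Then $1/3\le\pi_y^*\le2/3$. On $\mathcal E$ we have $\nu\pi^*=\mu f^q/\hat Z$ at all good points, so (13) gives

$$E\Big[1_{\mathcal E}\int\big|\nu\pi^*-\mu f^q/\hat Z\big|\Big]\le2\mu\int f_q\,E\big[(1+(\hat f/f)^q)\,1_{\{L\Delta>1/4\}}\big]\le C\mu\tau^4. \tag{14}$$

To imitate $\pi^*$, put $V=L^2\sup|K|$ and $A=2e^{V^2}$, and form stores with $\Lambda=LA^2q^2$. Then $H^{-d}\asymp n/q^2=N_*r^{-d}$. Since $N/N_*$ is small, Lemma 1 applies, conditionally on $\hat f$, with $b=2s+1$.

A candidate $y$ with $\eta=\eta_y$ can thin its store to a process $\{z_l\}$ on $B(1)$ of intensity $A^2q^2g$, where $g(z)=(f/\hat f)(y+\eta z)$. Define

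$$v(z)=K(z)\frac{\hat f(y+\eta z)}{\hat f(y)},\qquad\vartheta=\arcsin\frac{v}{Aq},\qquad\Theta=\exp\Big\{i\sum_l\vartheta(z_l)-A^2q^2\int(e^{i\vartheta}-1)\Big\}.$$

Since $|v|\le V$ and $1-\cos\vartheta\le\sin^2\vartheta$, we have $|\Theta|\le A/2$. The mean of $\Theta$ is $e^\zeta$, where $\zeta=A^2q^2\int(e^{i\vartheta}-1)(g-1)$. With $\bar\Delta=\Delta(y)+\int_{B(1)}\Delta(y+\eta z)\,dz$, we have

$$|\zeta|\le C\bar\Delta,\qquad\operatorname{Im}\zeta=Aq\int v(g-1),\qquad\int vg=\frac{f(y)}{\hat f(y)}+O(\eta^s).$$

It follows that $q(\int v-1)=O(\bar\Delta+q\eta^s)$.

Keep $y$ with probability $\frac12[1+q(\int v-1)+A^{-1}\operatorname{Im}\Theta]$, truncated to $[0,1]$. If $\bar\Delta+q\eta^s$ is below a small constant, then $y$ is good and no truncation occurs. In that case

$$\pi_y=\tfrac12\Big[1+q\Big(\int vg-1\Big)\Big]+O(\bar\Delta^2)=\pi_y^*+O(\bar\Delta^2+q\eta^s).$$

In all other cases, including that of a discarded candidate, the last estimate is trivial.

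On $\mathcal E$ we have $\nu\le4\mu f_q(\hat f/f)^q$. By Lemma 1, (13) and Schwarz's inequality, the mean over $\mathcal E$ of the quantity (6) is at most $C\mu(\tau^4+q^2H^{2s})$. Here $q^2H^{2s}\asymp\tau^{2+4s/d}\le\tau^4$.

The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. By (14), then, the selected points are within $C(\mu/N_*)^{1/2}$, on the average over $\hat f$, of a Poisson process of intensity $\mu(Z/\hat Z)f_q$. On $\mathcal E$ this process has mean size at least $\mu/2\ge2N$. It has fewer than $N$ points with probability at most $e^{-\mu/16}\le CN_*^{-1/2}$. Choosing $N$ of the selected points at random, we obtain an error of at most $C(N/N_*)^{1/4}$.

For the converse, let $N\ge N_*$, with $r$ given by either expression. Identify the torus with $B(1)$, put $\varrho(x)^2=\sum\sin^2\pi x_i$, and let $\psi$ be as in Section 2. Let $f^{(0)}$ and $f^{(1)}$ be proportional to $e^{u_0}$ and $e^{u_1}$, where

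$$u_0=-\frac bq\Big(\frac{\varrho}{r}\Big)^{s'},\qquad u_1=u_0+\frac{b\,\psi(x/r)}{qN^{1/2}} .$$

We have $\|\varrho^{s'}\|_s<\infty$, $qr^{s'}\ge1$, and $qN^{1/2}\ge(nr^d)^{1/2}\ge r^{-s}$. So both densities belong to $\mathcal F$ for a small constant $b$. Their squared Hellinger distance is at most $Cr^d/(q^2N)$. The laws of their samples of size $n$ therefore differ by at most $C(N_*/N)^{1/2}$.

On the other hand, $f^{(0)}_q\ge cr^{-d}$ on $B(r)$, and $f^{(1)}_q/f^{(0)}_q$ is a constant multiple of $\exp(b\psi(x/r)/N^{1/2})$. As $\psi$ takes both signs, the squared Hellinger distance between these two densities is at least $c/N$. The laws of their samples of size $N$ therefore differ by at least a positive constant. A procedure cannot increase total variation distance, and the triangle inequality completes the argument.

THEOREM 4. *Let $s\ge d/2$, and let $N_*$ be given by (2). With constants depending only on $s,d,L$, we have for all $p>0$ and all $n,N\ge1$*

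$$c-C(N_*/N)^{1/2}\le\delta(n,N)\le C(N/N_*)^{1/4}.$$

We have $N_*\ge1$ exactly when $q\le n^{s/(2s+d)}$, and this limit has a simple meaning for the mode. Suppose that $d/2\le s\le2$ and that $f(x)\le f(M)-c|x-M|^s$ everywhere. Then $f_q(x)\le Cq^{d/s}\exp(-cq|x-M|^s)$, so an observation from $f_q$ lies within order $q^{-1/s}$ of $M$. At the limiting exponent this distance is $n^{-1/(2s+d)}$, the minimax rate for such peaks [2].

The order of the attainable sample size, uniformly in $p$, remains open for $s<d/2$. So does the corresponding problem on the whole line, where $f$ is not bounded away from zero.
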